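# BALSA: Attaining the Optimal Price of Covariate Adjustment in Finite-Population Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment is usually judged against an oracle that knows the population regression coefficients. A real experiment must estimate these coefficients or balance them away, and it pays in bias or variance. We determine the smallest possible price when the experimenter chooses both the design and the estimator, the potential outcomes are arbitrary, and the estimate must be exactly unbiased. For every covariate matrix with small maximum leverage $\kappa$, the optimal factor multiplying the oracle variance is $1+\kappa+O(\kappa^{4/3})$. The oracle variance is therefore attainable asymptotically if and only if $\kappa\to0$, with no further condition on the dimension or the outcomes. Our procedure, Balanced Assignment with Leave-one-out and Spanning Adjustment (BALSA), has a variance that does not depend on the explained part of the outcomes. It can attain the factor $1+(1+o(1))\kappa$ while charging only $O(\kappa^2\log(1/\kappa))$ for unexplained effect heterogeneity, where order $\kappa^2$ is necessary in the worst case.

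## 1 Introduction

An experimenter who knew the linear relation between covariates and outcomes could subtract it and randomize only what is left. In practice the relation is unknown, and each unit reveals one of its two potential outcomes. Fitting the relation after the trial introduces bias and estimation noise. Balancing the covariates before the trial correlates the assignments, which increases the variance due to the unexplained part. These costs vanish in large samples with a fixed number of covariates, but they matter when covariates are numerous.

This raises a basic question. *Given the covariates, how close can an exactly unbiased experiment come to the oracle variance, simultaneously for all potential outcomes?* To our knowledge, neither the condition under which the oracle can be matched nor the optimal excess has been determined. Three lines of work give partial answers. Below, $n$ is the number of units, $d$ is the rank of the covariate matrix, and $\kappa\ge d/n$ is its maximum leverage.

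**Regression adjustment with many covariates.** Lin [15] shows that interacted least squares attains the oracle variance asymptotically for fixed $d$. When $\kappa\asymp d/n$, Lei and Ding [14] prove consistency for $d=o(n/\log n)$, and asymptotic normality of a debiased estimator for $d=o(n^{2/3}/\log^{1/3}n)$. Lu, Yang and Wang [16] extend debiasing to $d$ proportional to $n$. These results are asymptotic, place regularity conditions on the outcomes, and fix the design to be complete randomization.

**Exactly unbiased adjustment.** Sample splitting and leave-one-out fitting remove the bias [3, 23]. Ghadiri et al. [8] give non-asymptotic variance bounds for a cross-fitted estimator, without the oracle constant. Abadie et al. [1] reach that constant in large samples using leave-one-out ridge regression under simple or complete randomization. Our lower bound shows that changing the estimator is not enough. With equal leverages, a design that is as imbalanced as coin flipping pays at least twice the optimal price.

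**Covariate-balancing designs.** Rerandomization [18], the cube method [7] and the Gram–Schmidt Walk [11] act at the design stage. In the notation of Section 2, the guarantee of [11] for whitened covariates is
$$
\operatorname{Var}(\hat T)\le \frac{\|r\|^2}{\phi}+\frac{\kappa\,\|Hf\|^2}{1-\phi+\phi\kappa},\qquad \phi\in(0,1).
$$
Here $\|r\|^2$ is the oracle variance and $Hf$ is the explained signal. The second term can be arbitrarily larger than the first. If $1/\phi=1+O(\kappa)$, it retains a constant fraction of $\|Hf\|^2$.

**Contributions.** We answer the question by constructing the design and the estimator together.

**First**, we prove a finite-sample oracle inequality for an exactly unbiased procedure, with no signal term and no dependence on $n$ or $d$ beyond the leverages (Theorem 1). **Second**, we give an explicit $O(nd^2)$-time sequential procedure with the same leading term and a small dependence on the signal (Theorem 2). **Third**, we prove lower bounds showing that the leading excess $\kappa$ is optimal for every covariate matrix, and that the charge for heterogeneity is worst-case optimal up to a factor $\log(1/\kappa)$ (Theorem 3).

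## 2 Finite-Population Randomized Trial

**Potential outcomes.** Unit $i\in[n]$ has fixed potential outcomes $y_i(+1)$ and $y_i(-1)$. It receives an assignment $z_i\in\{\pm1\}$ and reveals $Y_i=y_i(z_i)$. Write
$$
f=y(+1)+y(-1),\qquad g=y(+1)-y(-1),\qquad T=\mathbf 1^\top g .
$$
The average treatment effect is $T/n$, and we work with the total $T$. Let $|y_i|^2=y_i(+1)^2+y_i(-1)^2$ and $\|y\|^2=\sum_i|y_i|^2$.

A *procedure* consists of a random assignment and a possibly randomized estimator $\hat T$ computed from $z$ and $Y$. Both may depend on the covariates. The procedure is *unbiased* if $\mathbb E\hat T=T$ for all potential outcomes.

**Covariates and leverage.** Let $U\in\mathbb R^{n\times d}$, with rows $u_i^\top$, be an orthonormal basis for the column space of the covariate matrix $X$. Set
$$
H=UU^\top,\qquad Q=I-H,\qquad h_i=\|u_i\|^2,\qquad \kappa=\max_i h_i .
$$
The residuals of the outcome sums and of the individual effects are $r=Qf$ and $q=Qg$. A set used as a subscript restricts to the corresponding units, and $\circ$ is the entrywise product. The letter $C$ denotes a universal constant that may change between occurrences.

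**Oracle adjustment and its price.** We have
$$
2z_iY_i=g_i+z_if_i. \tag{1}
$$
Under independent fair coins, the Horvitz–Thompson estimator $\sum_i2z_iY_i$ thus has variance $\|f\|^2$. An oracle that knows the population fits $Hy(\pm1)$ applies it to the residuals and obtains variance $\|r\|^2$.

We call a pair $(\alpha,\beta)$ *attainable* for $X$ if some unbiased procedure satisfies
$$
\mathbb E(\hat T-T)^2\le\alpha\|r\|^2+\beta\|q\|^2\qquad\text{for all potential outcomes.} \tag{2}
$$
The oracle corresponds to $(1,0)$. Any finite pair requires zero error when the outcomes are exactly linear.

**Theorem 1 (Oracle inequality for BALSA).** *There are universal constants $C_0,c_0,C>0$ such that the following holds. For every $X$ and every $L$ with $C_0\log(e/\kappa)\le L\le c_0/\kappa$, BALSA is unbiased, is linear in the observed outcomes, and treats each unit with probability $1/2$. For all potential outcomes,*
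$$
\operatorname{Var}(\hat T)\le\sum_{i=1}^n(1+h_i)r_i^2+C\Big(\frac\kappa L+L^2\kappa^2\Big)\|r\|^2+CL\kappa^2\|q\|^2 .
$$
*If also $L\ge C_0\log(ed/\kappa)$, the procedure can be implemented in $O(nd^2)$ expected arithmetic operations.*

The proof is in Appendix A.3. The parameter $L$ controls how tightly the covariates are balanced, with smaller values giving tighter balance.

## 3 Balanced assignment via sequential correction and spanning pilots

### 3.1 From exact to approximate balance

A perfectly balanced assignment has $U^\top z=0$, which is generally impossible with signs. We aim for imbalance covariance of order $\eta I$, where $\eta=L\kappa$. Independent coins have imbalance covariance $I$.

Units are assigned one at a time. After each coin flip, the probabilities of later units are shifted to cancel most of the resulting imbalance. Linear updates of this form appear in the conditional linear family of Qaqish [21], in list-sequential sampling [5], and in the self-balancing walk [2]. Our update directions are orthogonal in a suitable metric, as in [11]. We choose the metric so that the target covariance has nearly unit diagonal, which is what yields the sharp constant.

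The remaining imbalance is corrected by a leave-one-out estimate built from the *conditional* assignment probabilities. Its error is a martingale, so it is unbiased even though the assignments are dependent.

### 3.2 Sequential design and variance bound

In this subsection and in Appendix A.1, $\kappa\le1$ may be any upper bound on the leverages. The order of the units is arbitrary.

**Algorithm 1: Sequential balancing with leave-one-out adjustment**

1. Set $\eta=L\kappa$, $\omega_i=1+h_i$, and $c_i=\big(\eta I+\sum_{j>i}\omega_ju_ju_j^\top\big)^{-1}u_i$.
2. For $i=1,\dots,n$:
   - Compute $m_i=-\omega_iu_i^\top\sum_{j<i}\delta_jc_j$, and let $\bar m_i$ be $m_i$ clipped to $[-\frac12,\frac12]$.
   - Draw $z_i\in\{\pm1\}$ with conditional mean $\bar m_i$.
   - Set $\delta_i=z_i-\bar m_i$ and $o_i=m_i-\bar m_i$.
3. Observe $Y$, set $\hat f_i=2Y_i/(1+z_i\bar m_i)$, and return
$$
\hat T=\sum_i2z_iY_i+\sum_i\Big(o_i-\eta\,u_i^\top\sum_{j\ne i}\delta_jc_j\Big)\hat f_i .
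$$

**Theorem 2 (Variance of the sequential design).** *If $128\log(e/\kappa)\le L\le1/(2\kappa)$, then Algorithm 1 is unbiased, uses $O(nd^2)$ arithmetic operations, and satisfies*
$$
\operatorname{Var}(\hat T)\le\sum_i(1+h_i)r_i^2+C\frac\kappa L\|r\|\,\|y\|+CL\kappa^2\|y\|^2 .
$$

The proof is in Appendix A.1. The last two terms still involve the raw outcomes. Their coefficients are small enough that a preliminary fit, accurate only up to a constant factor, suffices to remove this dependence.

### 3.3 Spanning pilots

The preliminary fit must recover linear outcomes exactly in both arms and on every realization. Treating a fixed spanning set would achieve this, but would destroy the randomization on that set. The next lemma provides small groups in which both arms always span and the assignment covariance is still almost dominated by the identity.

**Lemma 1 (Pilot blocks).** *Under the conditions of Theorem 1, let $\eta=L\kappa$. The units can be partitioned into at least $1/(8\eta)$ pilots, each a disjoint union of two blocks. Every block $P$ admits a random $z\in\{\pm1\}^P$ and random matrices $B_{+1},B_{-1}\in\mathbb R^{d\times n}$ such that:*

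1. *$U_P^\top U_P\preceq8\eta I$;*
2. *$\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq(1+64/L^2)I$;*
3. *$B_aU=I$, and column $i$ of $B_a$ vanishes unless $i\in P$ and $z_i=a$;*
4. *$\mathbb E\|B_ax\|^2\le8\|x_P\|^2/\eta$ for every $x\in\mathbb R^n$.*

*If $L\ge C_0\log(ed/\kappa)$, the partition can be found, and a block sampled, in $O(nd^2)$ expected operations.*

The proof, in Appendix A.2, combines the partition theorem of Marcus, Spielman and Srivastava [17] with determinantal sampling.

BALSA runs one pilot and applies Algorithm 1 to the remaining units. The imbalance of each pilot block is transferred to those units as a set of weights, and is paired with the fit from the *other* block.

**Algorithm 2: BALSA**

1. Toss a fair coin. On tails, exchange the arm labels in what follows and negate the final estimate.
2. Choose a pilot $P=P_1\cup P_2$ uniformly at random. For $b=1,2$, draw $(z^b,B^b_{\pm1})$ independently as in Lemma 1.
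3. Let $R=[n]\setminus P$ and $G=U_R^\top U_R$. Independently assign $R$ by Algorithm 1, using the basis $U_RG^{-1/2}$, the leverage bound $2\kappa$, and the same $L$.
4. Define $s^b\in\mathbb R^n$ to equal $z^b$ on $P_b$, zero on the other block, and $-U_RG^{-1}U_{P_b}^\top z^b$ on $R$.
5. For $a=\pm1$, set $\hat\theta^b(a)=B_a^by(a)$, $\rho^b(a)=y(a)-U\hat\theta^b(a)$, and
$$
\tilde y(a)=\rho^1(a)+a\big[s^1\circ\rho^2(a)+s^2\circ\rho^1(a)\big].
$$
6. Let $\hat T_R$ be the estimate of Algorithm 1 on $R$ with observations $\tilde y_i(z_i)$. Return
$$
\hat T=\hat T_R+\sum_{a=\pm1}a\Big[\mathbf 1^\top U\hat\theta^1(a)+\sum_{i\in P}\tilde y_i(a)\Big].
$$

The estimate uses only observed outcomes. The fits are observable by Lemma 1(3). With $s=s^1+s^2$, the value $\tilde y_i(a)$ equals $(1+as_i)y_i(a)$ plus a quantity known from the pilot. For a pilot unit, $1+as_i=0$ on the unobserved arm. For a unit in $R$, only the observed arm is used.

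Step 1 enforces the mirror symmetry of Morgan and Rubin [18] by a coin flip, as in Husar and Volfovsky [12]. Here it cancels the cross term between $r$ and $q$ in the variance.

**Lower bound analysis.** The first bound below is a single-unit argument in the spirit of Godambe and Joshi [9]. The second uses the classical link between imbalance and precision in the Gaussian linear model [4].

**Theorem 3 (Lower bounds).**

*(a) For every $X$, every attainable pair has $\alpha\ge1/(1-\kappa)$. This remains true if assignments may depend on previously observed outcomes.*

*(b) Suppose the column space of $X$ contains $\mathbf 1$, $d<n$, and the assignment does not depend on outcomes. Let $M=\mathbb E\,z^\top Hz$. Any estimator satisfying (2), biased or not, has*
$$
\alpha\ge\frac{n^2}{(n-d)(n-M)},\qquad \beta\ge\frac M{n-d}.
$$
*In particular, if $X$ consists of the indicators of strata of a common odd size $k\ge3$, then $\kappa=1/k$ and $\beta\ge\kappa^2$.*

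The proof is in Appendix A.4. Coin flipping has $M=d$. When all leverages are equal, any design with this imbalance has $\alpha\ge1+2\kappa$ and $\beta\ge\kappa$. With equal leverages, part (b) also shows that allowing bias cannot improve on $\alpha\ge1/(1-\kappa)$.

Taking $L=\kappa^{-1/3}$ and $L=C_0\log(e/\kappa)$ in Theorem 1 now answers the question of Section 1.

**Corollary 1 (Optimal price of adjustment).** *Let $\alpha^*(X)$ be the infimum of $\alpha$ over attainable pairs. For every $X$ with $\kappa$ below a universal constant,*
$$
\frac1{1-\kappa}\le\alpha^*(X)\le1+\kappa+C\kappa^{4/3},
$$
*and the pair*
$$
\Big(1+\kappa+\frac{C\kappa}{\log(1/\kappa)},\ \ C\kappa^2\log\frac1\kappa\Big)
$$
*is attainable. Along any sequence of covariate matrices, attainable pairs can converge to $(1,0)$ if and only if $\kappa\to0$.*

### 3.4 Practical considerations

**High leverage and ridge penalties.** Theorem 1 also applies to a matrix with high leverage, or with more columns than rows, after regularization. Let $x_i^\top$ be the rows of $X$. Choose $\lambda>0$ so that $\kappa_\lambda=\max_ix_i^\top(X^\top X+\lambda I)^{-1}x_i$ is small. For each coordinate $j$, append $k\ge1/\kappa_\lambda$ artificial units with covariates $\sqrt{\lambda/k}\,e_j$ and zero outcomes.

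This leaves $T$ unchanged and makes the maximum leverage $\kappa_\lambda$. Theorem 1 then holds for the enlarged population, where
$$
\|r\|^2=\min_\theta\big\{\|f-X\theta\|^2+\lambda\|\theta\|^2\big\},
$$
and $\|q\|^2$ is the same expression with $g$ in place of $f$.

**Computation.** Take $L=C_0\log(ed/\kappa)$. The $O(nd^2)$ implementation approaches the oracle pair whenever $\kappa\log(ed)\to0$. It attains $\alpha=1+(1+o(1))\kappa$ whenever $\kappa\log^2(ed)\to0$.

**Timing.** No assignment in BALSA depends on an outcome. The pilot and the remaining units can be run at the same time.

## 4 Limitations and discussion

### 4.1 Limitations

First, the bounds on $\beta$ differ by a factor $\log(1/\kappa)$, which comes from the clipping in Algorithm 1. The lower bound $\kappa^2$ is a worst-case statement over $X$, whereas the result for $\alpha$ holds for each $X$.

Second, when $L$ is below order $\log d$, Lemma 1 is an existence result, and we do not claim an efficient implementation. Algorithm 1 is efficient throughout its range.

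Finally, the constants are not optimized, and we have not evaluated the method empirically. We treat two arms with equal marginal probabilities and covariates known in advance. The arm sizes are random.

### 4.2 Discussion and future work

Maximum leverage alone determines whether an unbiased experiment can match the oracle, and it equals the leading excess. Reaching this limit requires choosing the design as well as the estimator. Natural next steps are confidence intervals for BALSA, extensions to unequal allocation and several arms, and finding the largest leverage at which dimension-free attainable pairs exist.

## A Technical appendices

### A.1 Proof of Theorem 2

The vectors $c_i$ can be computed by backward rank-one updates of the inverse, and every other step uses running sums. This gives the operation count. Note that $\kappa\le\eta\le1/2$ and $\eta\kappa=L\kappa^2=\eta^2/L$.

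**Orthogonal directions.** Define $v_j\in\mathbb R^n$ by
$$
v_j(i)=\begin{cases}0,&i<j,\\ 1,&i=j,\\ -\omega_iu_i^\top c_j,&i>j.\end{cases}
$$
The definition of $c_j$ gives $U^\top v_j=\eta c_j$. Let $\Omega=\operatorname{diag}(\omega_i)$ and $\Gamma=(\Omega^{-1}+H/\eta)^{-1}$. Then
$$
(\Gamma^{-1}v_j)(i)=v_j(i)/\omega_i+u_i^\top c_j .
$$
This vanishes for $i>j$, and at $i=j$ it equals $1/\gamma_j:=1/\omega_j+u_j^\top c_j$. The $v_j$ are therefore an orthogonal basis for the inner product given by $\Gamma^{-1}$, with squared norms $1/\gamma_j$. Since $0\le u_j^\top c_j\le\kappa/\eta=1/L$,
$$
\Gamma=\sum_j\gamma_jv_jv_j^\top,\qquad \gamma_j\ge1-\frac1L\ge\frac12 . \tag{3}
$$

Put $A=(\eta I+U^\top\Omega U)^{-1}$, so that $(1+\eta+\kappa)^{-1}I\preceq A\preceq I$. The Woodbury identity gives $\Gamma=\Omega-\Omega UAU^\top\Omega$ and $\Gamma U=\eta\,\Omega UA$. In particular, $\Gamma_{ii}-1=h_i-\omega_i^2u_i^\top Au_i$ lies between $-3\kappa^2$ and $\kappa(\eta+\kappa)$. Thus
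$$
\Gamma\preceq\Omega,\qquad U^\top\Gamma U\preceq\eta I,\qquad |\Gamma_{ii}-1|\le3\eta\kappa,\qquad 0\le(\Gamma H)_{ii}\le2\eta\kappa . \tag{4}
$$

Write $t_{ji}=\eta\,c_j^\top u_i=(Hv_j)(i)$. By (3) and (4), for every $i$,
$$
\sum_{j<i}v_j(i)^2\le2(\Gamma_{ii}-\gamma_i)\le\frac4L,\qquad \sum_jt_{ji}^2\le2u_i^\top U^\top\Gamma Uu_i\le2\eta\kappa . \tag{5}
$$

**Clipping is rare.** The $\delta_j$ are martingale differences with conditional variance $1-\bar m_j^2$ and conditional range of length $2$. Since $m_i=\sum_{j<i}v_j(i)\delta_j$, the Azuma–Hoeffding inequality and (5) give $\mathbb P(|m_i|>x)\le2e^{-Lx^2/8}$. Orthogonality of the increments and integration of this tail yield
$$
\mathbb Em_i^2\le\frac4L,\qquad \mathbb Em_i^4\le\frac{256}{L^2},\qquad \mathbb Eo_i^2\le\frac{16}Le^{-L/32}\le\kappa^4 . \tag{6}
$$

**Variances of the increments.** Let $\sigma_i^2=\mathbb E\delta_i^2=1-\mathbb E\bar m_i^2$. Then
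$$
\sigma_i^2=1-\sum_{j<i}v_j(i)^2\sigma_j^2+\mathbb E(m_i^2-\bar m_i^2),\qquad \gamma_i=\Gamma_{ii}-\sum_{j<i}v_j(i)^2\gamma_j .
$$
By (6), $0\le\mathbb E(m_i^2-\bar m_i^2)\le2\mathbb E|m_io_i|\le C\kappa^2$. Subtracting the two identities and using (4) and (5) gives
$$
\max_i|\sigma_i^2-\gamma_i|\le C\eta\kappa+\frac4L\max_i|\sigma_i^2-\gamma_i| .
$$
Hence
$$
\max_i|\sigma_i^2-\gamma_i|\le C\eta\kappa . \tag{7}
$$

**Martingale decomposition.** Checking the two values of $z_i$ shows that
$$
\hat f_i=f_i+\delta_ik_i,\qquad k_i=\frac{y_i(+1)}{1+\bar m_i}-\frac{y_i(-1)}{1-\bar m_i}=\frac{g_i-\bar m_if_i}{1-\bar m_i^2}.
$$
The variable $k_i$ is determined before step $i$, and $|k_i|\le3|y_i|$. Also $z+o=\delta+m=\sum_j\delta_jv_j$. Using (1),
$$
\hat T-T=\sum_j\delta_jv_j^\top f+\sum_i\delta_io_ik_i-\sum_j\delta_j\big(v_j^\top Hf-t_{jj}f_j\big)-\sum_{j\ne i}t_{ji}\delta_j\delta_ik_i .
$$
Grouping the last sum by its larger index gives
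$$
\hat T-T=\sum_i\delta_i(p_i+N_i),
$$
where
$$
p_i=v_i^\top r,\qquad N_i=t_{ii}f_i+o_ik_i-\Phi_i-k_i\Psi_i,
$$
$$
\Phi_i=\sum_{j<i}t_{ij}\delta_jk_j,\qquad \Psi_i=\sum_{j<i}t_{ji}\delta_j .
$$
Each $p_i$ is deterministic, and each $N_i$ is determined before step $i$. This proves unbiasedness. With $b_i=\mathbb E[(1-\bar m_i^2)N_i]$, it also gives
$$
\operatorname{Var}(\hat T)\le\underbrace{\sum_i\sigma_i^2p_i^2}_{\text{(I)}}+\underbrace{\sum_i\mathbb EN_i^2}_{\text{(II)}}+\underbrace{2\sum_ip_ib_i}_{\text{(III)}} .
$$

**Term I bound.** By (3) and (4), $\sum_i\gamma_ip_i^2=r^\top\Gamma r\le r^\top\Omega r$, and so $\|p\|^2\le4\|r\|^2$. By (7),
$$
\text{(I)}\le\sum_i(1+h_i)r_i^2+C\eta\kappa\|r\|^2 .
$$

**Term II bound.** Both $\Phi_i$ and $\Psi_i$ are sums of martingale differences, so they have mean zero. By (5),
$$
\sum_i\mathbb E\Phi_i^2\le18\eta\kappa\|y\|^2,\qquad \mathbb E\Psi_i^2\le2\eta\kappa,\qquad t_{ii}^2\le2\eta\kappa .
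$$
Together with (6), these give $\text{(II)}\le C\eta\kappa\|y\|^2$.

**Term III bound.** Since $(1-\bar m_i^2)k_i=g_i-\bar m_if_i$ and $\bar m_i=m_i-o_i$,
$$
b_i=f_i\big(\sigma_i^2t_{ii}+\mathbb E[m_i\Psi_i]\big)+\mathbb E\big[o_i(g_i-\bar m_if_i-f_i\Psi_i)\big]+\mathbb E[\bar m_i^2\Phi_i].
$$
The two terms in the first bracket nearly cancel. By orthogonality and (3), their sum is
$$
\sum_j\sigma_j^2v_j(i)t_{ji}=(\Gamma H)_{ii}+\sum_j(\sigma_j^2-\gamma_j)v_j(i)t_{ji}.
$$
This is at most $C\eta\kappa$ in absolute value, by (4), (5), (7) and Cauchy–Schwarz. The second term of $b_i$ is at most $C\kappa^2|y_i|$ in absolute value, by (6).

For the third term, write $\Phi_i=\Phi_i^g-\Phi_i^f$ with
$$
\Phi_i^g=\sum_{j<i}\frac{t_{ij}g_j\delta_j}{1-\bar m_j^2},\qquad \Phi_i^f=\sum_{j<i}\frac{t_{ij}f_j\bar m_j\delta_j}{1-\bar m_j^2}.
$$
Replacing $z$ by $-z$ negates every $m_j$, $\bar m_j$ and $\delta_j$, and it preserves the probability $\prod_j(1+z_j\bar m_j)/2$ of the assignment. Hence $\mathbb E[\bar m_i^2\Phi_i^g]=0$. By (6), $\mathbb E(\Phi_i^f)^2\le(C/L)\sum_jt_{ij}^2f_j^2$. Cauchy–Schwarz, (5) and (6) now give
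$$
\sum_i\big(\mathbb E[\bar m_i^2\Phi_i]\big)^2\le\frac{C\eta\kappa}{L^3}\|f\|^2=\frac{C\kappa^2}{L^2}\|f\|^2 .
$$
Thus $\|b\|\le C(\eta\kappa+\kappa/L)\|y\|$, and $\text{(III)}\le C(\eta\kappa+\kappa/L)\|r\|\|y\|$.

Adding the three bounds and using $\|r\|^2\le2\|y\|^2$ proves the theorem. ∎

### A.2 Proof of Lemma 1

We take $C_0\ge36^2$ and $c_0\le1/32$, so that $L\ge36^2$ and $\eta\le1/32$.

**Partition into cells.** We use the two-part case of [17, Corollary 1.5]. It states that if $\sum_iw_iw_i^\top=I$ and $\|w_i\|^2\le\varepsilon$, the indices can be split into two sets whose Gram matrices both have norm at most $(1/\sqrt2+\sqrt\varepsilon)^2$. These Gram matrices sum to $I$. For $\varepsilon\le1$, both therefore lie between $\frac12(1-5\sqrt\varepsilon)I$ and $\frac12(1+5\sqrt\varepsilon)I$.

We iterate this split, as in [20]. Let $N$ be the power of two with $1/(2\eta)<N\le1/\eta$, and put $\Delta_j=5\sqrt{2^{j+1}\kappa}$. Since $N\kappa\le1/L$,
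$$
\sum_{j<\log_2N}\Delta_j\le18\sqrt{N\kappa}\le\frac12 .
$$
Suppose a cell at depth $j$ has Gram matrix between $2^{-j}\prod_{l<j}(1-\Delta_l)I$ and $2^{-j}\prod_{l<j}(1+\Delta_l)I$. That matrix is at least $2^{-j-1}I$, so the whitened vectors of the cell have squared norms at most $2^{j+1}\kappa$. Splitting them establishes the same bounds at depth $j+1$.

We obtain $N$ cells whose Gram matrices lie between $I/(2N)$ and $2I/N$, and hence between $\eta I/2$ and $4\eta I$. Pair the cells into blocks, and pair the blocks into pilots. There are $N/4>1/(8\eta)$ pilots, and property 1 holds.

**A spanning design within a cell.** The notation in the following claim is local to it.

*Claim.* Let $W$ have $d$ orthonormal columns and squared row norms at most $\varepsilon\le1/4$. There is a finitely supported random pair $(z,B)$ such that $BW=I$, column $i$ of $B$ vanishes whenever $z_i=-1$, and
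$$
\mathbb Ez=0,\qquad \mathbb Ezz^\top\preceq(1+16\varepsilon^2)I,\qquad \mathbb EB^\top B\preceq4I .
$$

Call a finitely supported law *admissible* if it has all these properties except possibly the last. Mixtures of admissible laws are admissible. Let $\Pi=WW^\top$, and let $V$ be an orthonormal basis of $\ker W^\top$. We first show that for every $K\succ0$, some admissible law satisfies
$$
\mathbb E\operatorname{tr}(BVKV^\top B^\top)\le\operatorname{tr}K. \tag{8}
$$
The construction is a form of volume sampling [6, 10].

The matrix $\Pi\circ\Pi$ is entrywise nonnegative, with row sums $\Pi_{ii}\le\varepsilon$. Also $(VKV^\top)_{ii}>0$, because $\Pi_{ii}<1$. A Neumann series therefore gives a positive solution to
$$
2\varepsilon D_i=(VKV^\top)_{ii}+\sum_j\Pi_{ij}^2D_j . \tag{9}
$$
Summing over $i$ shows that $\varepsilon\sum_iD_i\le\operatorname{tr}K$.

Set $D=\operatorname{diag}(D_i)$, $J=VK^{-1}V^\top$ and $\Lambda=(J+D^{-1})^{-1}$. For every $x$,
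$$
\begin{aligned}
x^\top\Lambda x&=\max_w\big\{(2x^\top VV^\top w-w^\top Jw)+(2x^\top\Pi w-w^\top D^{-1}w)\big\}\\
&\le x^\top\big(VKV^\top+\Pi D\Pi\big)x,
\end{aligned} \tag{10}
$$
where we maximized the two brackets separately.

Draw an index set $F$ with probability
$$
\frac{\det(J_{FF})\prod_{i\notin F}D_i^{-1}}{\det(J+D^{-1})},
$$
and let $S$ be its complement. The set $F$ is the L-ensemble with matrix $D^{1/2}JD^{1/2}$. Hence $S$ is determinantal with marginal kernel $\mathcal K=D^{-1/2}\Lambda D^{-1/2}$ [13]. By (9) and (10),
$$
\pi_i:=\mathbb P(i\in S)=\Lambda_{ii}/D_i\le2\varepsilon\le\tfrac12 .
$$
By the Schur product theorem, $\operatorname{Cov}(\mathbf 1_S)=\operatorname{diag}(\pi_i)-\mathcal K\circ\mathcal K\preceq\operatorname{diag}(\pi_i)$.

Given $S$, draw independent signs with means $(\mathbf 1_S(i)-\pi_i)/(1-\pi_i)$. Then $z_i=1$ on $S$ and $\mathbb Ez=0$. The law of total covariance gives
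$$
\mathbb Ezz^\top\preceq\operatorname{diag}\Big(\frac{\pi_i}{(1-\pi_i)^2}+1-\frac{\pi_i}{1-\pi_i}\Big)=\operatorname{diag}\Big(1+\frac{\pi_i^2}{(1-\pi_i)^2}\Big)\preceq(1+16\varepsilon^2)I .
$$

Let $\Lambda^F$ be $J_{FF}^{-1}$ padded with zeros, and set $B=W^\top(I-\Lambda^FJ)$. The columns of $B$ indexed by $F$ vanish, and $BW=I$ because $JW=0$. The law is thus admissible. The identities $W^\top V=0$, $JVKV^\top J=J$ and $\Lambda^FJ\Lambda^F=\Lambda^F$ give
$$
\operatorname{tr}(BVKV^\top B^\top)=\operatorname{tr}(W^\top\Lambda^FW).
$$

Next, $\mathbb E\Lambda^F\preceq\Lambda$, which is a semidefinite version of an identity in [19]. To verify it, expand in principal minors:
$$
1+x^\top\Lambda x=\frac{\det(J+xx^\top+D^{-1})}{\det(J+D^{-1})}=\sum_F\frac{\det(J_{FF}+x_Fx_F^\top)\prod_{i\notin F}D_i^{-1}}{\det(J+D^{-1})}\ge1+\mathbb E\,x^\top\Lambda^Fx .
$$
The inequality drops the nonnegative terms in which $J_{FF}$ is singular. By (10),
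$$
\mathbb E\operatorname{tr}(W^\top\Lambda^FW)\le\operatorname{tr}(W^\top DW)\le\varepsilon\sum_iD_i\le\operatorname{tr}K,
$$
which proves (8).

Now let $\mathcal C$ be the convex set of matrices $\mathbb E[V^\top B^\top BV]$ over admissible laws. Suppose that $\mathcal C$ misses the open convex set of symmetric matrices $Z\prec2I$. Separation then gives a nonzero $K\succeq0$ with $\operatorname{tr}(KZ)\ge2\operatorname{tr}K$ for all $Z\in\mathcal C$. Applying (8) to $K+tI$ with small $t>0$ contradicts this.

Some admissible law therefore has $\mathbb E[V^\top B^\top BV]\preceq2I$. Since $Bx=W^\top x+BVV^\top x$, it satisfies
$$
\mathbb E\|Bx\|^2\le2\|W^\top x\|^2+4\|V^\top x\|^2\le4\|x\|^2 .
$$
This proves the claim.

**From cells to blocks.** For a cell with Gram matrix $G_0$, apply the claim to the rows $u_i^\top G_0^{-1/2}$ with $\varepsilon=2/L$. The matrix $G_0^{-1/2}B$, padded with zero columns, is a left inverse of $U$. It satisfies property 4 because $G_0\succeq\eta I/2$.

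In each block, use this construction in one cell to define $B_{+1}$. Use it independently in the other cell, with the signs negated, to define $B_{-1}$. Properties 2–4 follow.

**Efficient construction.** Suppose $L\ge C_0\log(ed/\kappa)$. We use the matrix Chernoff bound [22]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\kappa$, whose mean has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Then
$$
\mathbb P(\lambda_{\min}\le\mu_{\min}/2)\le de^{-\mu_{\min}/(8\kappa)},\qquad \mathbb P(\lambda_{\max}\ge2\mu_{\max})\le de^{-\mu_{\max}/(3\kappa)}.
$$

Place the units in the $N$ cells independently and uniformly. The required Gram bounds fail with probability at most $2Nde^{-L/8}\le1/2$. Repeat until they hold. Each attempt costs $O(nd^2+Nd^3)=O(nd^2)$, since $N\le1/\kappa\le n/d$.

Within a block, draw independent fair signs until both arms have Gram matrix at least $\eta I/4$. An attempt fails with probability at most $2de^{-L/16}\le L^{-2}$. The acceptance event is invariant under $z\mapsto-z$, so $\mathbb Ez=0$. Conditioning gives $\mathbb Ezz^\top\preceq(1-L^{-2})^{-1}I$. Taking $B_a$ to be least squares on arm $a$ gives properties 3 and 4. ∎

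### A.3 Proof of Theorem 1

We first analyze Algorithm 2 without its initial coin. Here $\eta=L\kappa\le1/32$, and $P=P_1\cup P_2$ is the chosen pilot. We have $U_P^\top U_P\preceq16\eta I$ and $G^{-1}\preceq(1+32\eta)I\preceq2I$. The leverages within $R$ therefore satisfy
$$
h_i'\le(1+32\eta)h_i\le2\kappa,
$$
so Theorem 2 applies on $R$. The uniform choice of pilot gives
$$
\mathbb E\|x_P\|^2\le8\eta\|x\|^2\qquad\text{for every fixed }x. \tag{11}
$$

**Unbiasedness and invariance.** By construction $U^\top s^b=0$, so $(s^b)^\top\rho^{b'}(a)=(s^b)^\top y(a)$. It follows that
$$
\sum_aa\,\mathbf 1^\top\big[U\hat\theta^1(a)+\tilde y(a)\big]=T+s^\top f=T+s^\top r .
$$
Writing $\tilde T_R=\sum_{i\in R}(\tilde y_i(+1)-\tilde y_i(-1))$, we get
$$
\hat T-T=s^\top r+(\hat T_R-\tilde T_R).
$$

Let $\mathcal F$ be generated by the choice of pilot and its randomization. Given $\mathcal F$, the values $\tilde y$ are fixed potential outcomes, so the last bracket has conditional mean zero by Theorem 2. Also $\mathbb E[s\mid P]=0$. Hence $\hat T$ is unbiased, and
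$$
\operatorname{Var}(\hat T)=\mathbb E(s^\top r)^2+\mathbb E\operatorname{Var}(\hat T_R\mid\mathcal F). \tag{12}
$$

Because $B_a^bU=I$, we have $\rho^b(a)=(I-UB_a^b)Qy(a)$. The error is thus a random linear function of $(r,q)$, and the variance is a quadratic form $\mathcal V(r,q)$. Put $\nu^2=\|r\|^2+\|q\|^2$.

**Pilot variance.** Since $U^\top r=0$, we can write
$$
\zeta:=G^{-1}U_R^\top r_R=-G^{-1}U_P^\top r_P .
$$
Then $\|\zeta\|\le8\sqrt\eta\,\|r_P\|$ and $\|U_P\zeta\|\le32\eta\|r_P\|$. Moreover, $s^\top r=z_P^\top(r_P-U_P\zeta)$. Lemma 1(2), independence of the two blocks, and (11) give
$$
\mathbb E(s^\top r)^2\le\Big(1+\frac{64}{L^2}\Big)(1+32\eta)^2\,\mathbb E\|r_P\|^2\le\mathbb E\|r_P\|^2+C\Big(\frac\kappa L+\eta^2\Big)\|r\|^2 . \tag{13}
$$

**Size of the adjusted outcomes.** Lemma 1(4), applied to $Qy(a)$, and (11) imply $\mathbb E\|\rho^b(a)\|^2\le C\nu^2$. For $i\in R$,
$$
\mathbb E[(s_i^b)^2\mid P]\le2\,u_i^\top G^{-1}U_{P_b}^\top U_{P_b}G^{-1}u_i\le C\eta\kappa .
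$$
For $b\ne b'$, the vectors $s^b$ and $\rho^{b'}(a)$ are independent given $P$. Their entrywise product therefore has conditional mean zero, and
$$
\mathbb E\big\|(s^b\circ\rho^{b'}(a))_R\big\|^2\le C\eta\kappa\,\nu^2,\qquad \mathbb E\|\tilde y_R\|^2\le C\nu^2 . \tag{14}
$$

**Variance on the remaining units.** Let $Q_R$ be the residual projection for the covariates in $R$. The residual of the adjusted outcome sums is
$$
\tilde r=Q_R\big(\tilde y(+1)+\tilde y(-1)\big)_R=r'+Q_Rw_R,
$$
where
$$
r'=Q_Rr_R=r_R-U_R\zeta,\qquad w=\sum_aa\big[s^1\circ\rho^2(a)+s^2\circ\rho^1(a)\big].
$$
Given $P$, the vector $r'$ is fixed and $w$ has mean zero. By (14),
$$
\mathbb E\sum_{i\in R}(1+h_i')\tilde r_i^2\le\mathbb E\sum_{i\in R}(1+h_i')(r_i')^2+C\eta\kappa\,\nu^2 .
$$
We have $\|r'\|\le\|r_R\|$ and
$$
\sum_{i\in R}h_i'(r_i')^2\le(1+32\eta)\sum_ih_ir_i^2+2\kappa\big(2\|r\|\|\zeta\|+\|\zeta\|^2\big).
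$$
By (11), $\mathbb E\|\zeta\|^2\le C\eta^2\|r\|^2$. Therefore
$$
\mathbb E\sum_{i\in R}(1+h_i')\tilde r_i^2\le\mathbb E\|r_R\|^2+\sum_ih_ir_i^2+C\eta\kappa\,\nu^2 .
$$
Cauchy–Schwarz and (14) also give $\mathbb E\big[\|\tilde r\|\|\tilde y_R\|\big]\le C(\|r\|+\sqrt{\eta\kappa}\,\nu)\nu$.

Substitute these bounds into Theorem 2 and combine with (12) and (13). Since $\|r_P\|^2+\|r_R\|^2=\|r\|^2$,
$$
\mathcal V(r,q)\le\sum_i(1+h_i)r_i^2+C\eta^2\|r\|^2+C\frac\kappa L\|r\|\,\nu+C\eta\kappa\,\nu^2 . \tag{15}
$$

**Mirror symmetry.** Exchanging the arm labels preserves $r$ and negates $q$ and $T$. With the initial coin, the procedure remains unbiased and treats each unit with probability $1/2$. Its variance is
$$
\tfrac12\mathcal V(r,q)+\tfrac12\mathcal V(r,-q)=\mathcal V(r,0)+\mathcal V(0,q).
$$
Applying (15) to each term on the right, with $\eta=L\kappa$, gives the stated inequality. The operation count follows from Lemma 1 and Theorem 2. ∎

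### A.4 Proof of Theorem 3

**Part (a).** Fix a unit $i$. Run the procedure with the same internal randomness on the four populations
$$
(y(+1),y(-1))\in\{(0,0),\ (e_i,0),\ (0,e_i),\ (e_i,e_i)\}.
$$
The runs agree until the outcome of unit $i$ is revealed, so they share the value of $z_i$. By (2), the first run returns zero almost surely. Let $\hat T_+$ and $\hat T_-$ be the outputs of the second and third runs.

When $z_i=-1$, the second run sees the same data as the first, so $\hat T_+=0$. Likewise, $\hat T_-=0$ when $z_i=+1$. The fourth run returns $\hat T_++\hat T_-$, and its true total is zero.

Unbiasedness gives $\mathbb E\hat T_\pm=\pm1$. With $p=\mathbb P(z_i=1)$, Cauchy–Schwarz shows that the variance of the fourth run is
$$
\mathbb E\hat T_+^2+\mathbb E\hat T_-^2\ge\frac1p+\frac1{1-p}\ge4 .
$$
That population has $q=0$ and $\|r\|^2=4(1-h_i)$. Hence $\alpha(1-h_i)\ge1$ for every $i$.

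**Part (b).** We average (2) over Gaussian priors. Given $z$, the mean squared error of any estimator is at least the posterior variance of $T$. Let $\theta\sim\mathcal N(0,\lambda I_d)$, $\xi\sim\mathcal N(0,I_n)$ and $\tau\sim\mathcal N(0,\lambda)$ be independent.

First take $y(a)=U\theta+\xi+a\tau\mathbf 1/2$. Then $T=n\tau$, $q=0$ and $\mathbb E\|r\|^2=4(n-d)$. The data are $Y=\tau z/2+U\theta+\xi$, so the posterior precision of $\tau$ is
$$
\frac1\lambda+\frac14z^\top\Big(Q+\frac H{1+\lambda}\Big)z .
$$
As $\lambda\to\infty$, its expectation tends to $(n-M)/4$. Jensen's inequality gives $4\alpha(n-d)\ge4n^2/(n-M)$.

Next take $y(a)=U\theta+a\xi$. Then $r=0$ and $\mathbb E\|q\|^2=4(n-d)$. The data are $Y=U\theta+z\circ\xi$, and
$$
T=2\cdot\mathbf 1^\top\xi=2z^\top Y-2z^\top U\theta .
$$
The posterior covariance of $\theta$ is $\frac\lambda{1+\lambda}I$, so the posterior variance of $T$ is $\frac{4\lambda}{1+\lambda}z^\top Hz$. Letting $\lambda\to\infty$ gives $\beta(n-d)\ge M$.

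Finally, suppose there are $d$ strata of odd size $k$. Every stratum has a nonzero sign sum, so $z^\top Hz\ge d/k=n\kappa^2$ for every assignment. Therefore $\beta\ge\kappa^2$. ∎
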